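# Which Linear Optimizers Need No Learning Rate? A Sharp Criterion for Scale-Invariant Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao's generalized eigenvector algorithm needs no learning rate because its updates are orthogonal to the weight vector, whose growing norm then shortens the steps. Normalized neural networks share this mechanism. We study it for linear optimizers with stable finite memory, nonnegative long-run gains, constant or periodic coefficients, and no weight decay. This class contains momentum, optimistic, extragradient and Lookahead methods. To each optimizer we attach a number $\kappa$, the least eigenvalue of an explicit frequency-domain matrix. If $\kappa>0$, the gradient tends to zero on every smooth scale-invariant objective, for every constant learning rate and every initial weight. If $\kappa<0$, there is a polynomial objective on the sphere for which, at every learning rate, an open set of initial weights is attracted to a cycle. For nonconstant coefficients, this converse assumes that each update affects the next evaluation point. The boundary $\kappa=0$ is not decided. For $\kappa>0$ we also prove that a single neuron converges almost surely to a stable equilibrium, assuming a strict Lyapunov function, hyperbolic equilibria and bounded nondegenerate noise.

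**Index Terms**—Frequency-domain criterion, generalized eigenvector, learning rate, online estimation, scale invariance.

## I. Introduction

The generalized Hermitian eigenvalue problem (GHEP) underlies beamforming, source separation and discriminant analysis. Given real symmetric positive definite matrices $R_y,R_x$, it asks for $w\neq0$ and $\lambda$ with
$$R_yw=\lambda R_xw. \tag{1}$$
Neural algorithms solve (1) by repeatedly correcting a weight vector. They are usually analyzed through an ordinary differential equation (ODE), which presumes a vanishing learning rate, or by the deterministic discrete-time method [2], which typically bounds the learning rate in terms of unknown eigenvalues.

Gao [1] questioned whether a learning rate is needed at all, and proposed
$$w_{k+1}=w_k+\frac{R_x^{-1}R_yw_k}{w_k^TR_yw_k}-\frac{w_k}{w_k^TR_xw_k}. \tag{2}$$
That paper ends by asking for a general framework that removes learning rates from other algorithms, and for a lower computational cost.

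The correction in (2) is $R_x$-orthogonal to $w_k$ and inversely proportional to its length. Every correction therefore lengthens $w_k$ and reduces the later angular steps. This mechanism is known for normalized networks [3]–[5]. The closest result is due to Arora, Li and Lyu [6]. They proved that plain gradient descent, with any constant learning rate on the scale-invariant parameters, approaches stationarity at rate $N^{-1/2}$, or $N^{-1/4}$ up to logarithms under noise. They noted that momentum also increases the norm, and asked for similar convergence results for other gradient methods. Norm growth under momentum was studied further in [7], [8].

A general optimizer combines corrections computed at different points. Its step is not orthogonal to the current weight, and the norm can decrease. So which optimizers can dispense with a tuned learning rate? We show that, apart from a boundary case, the sign of one number gives the answer.

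Several ingredients come from earlier work. Our quadratic form is the negative of the algebraic stability form of Burrage and Butcher [9], and its frequency version reverses the inequality in Dahlquist's A-stability condition [10]. State-space models and cycles of optimizers on convex functions appear in [11], [12], and transfer functions are used to study the edge of stability in [13]. We also use a virtual iterate, as in [14], and a log-determinant potential, as in [15].

This paper makes four contributions.

1. We define the growth margin $\kappa$ of a linear optimizer. When $\kappa>0$, the squared weight norm stays comparable to the accumulated squared updates, even if it is not monotone.
2. When $\kappa>0$, we obtain the rates of [6] at every constant learning rate, for smooth objectives and bounded noise. Several neurons, subspaces, and non-gradient rules satisfying a Lyapunov inequality are allowed.
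3. When $\kappa<0$, we construct attracting cycles, provided that the coefficients are constant or each update affects the next evaluation point.
4. When $\kappa>0$, we show that the ODE predicts the limit of a single stochastic neuron without any step-size condition, under Lyapunov, hyperbolicity and noise assumptions. This gives an $O(n)$ online algorithm for the GHEP with independent bounded inputs that have densities and distinct generalized eigenvalues.

Section II sets up the framework, and Section III studies the weight norm. Section IV proves the criterion. Section V treats online learning. Section VI evaluates the criterion for familiar optimizers, Section VII returns to the GHEP, and Section VIII concludes.

## II. Preliminaries and General Learning Framework

### A. Notations

- $w_k$: the weight at which the $k$th update is evaluated;
- $u_k$: the normalized weight;
- $g_k$: the $k$th update;
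- $\zeta_k$: independent, identically distributed samples;
- $\mathbb E_k$: expectation conditional on $\zeta_0,\dots,\zeta_{k-1}$;
- $\langle\cdot,\cdot\rangle$, $\|\cdot\|$: the Euclidean (Frobenius) inner product and norm;
- $c,C$: positive deterministic constants that may change from line to line and do not depend on the time index.

The initial weight is deterministic. As in [1], objectives are maximized.

### B. Scale-Invariant Learning Rules

For a single neuron, $w$ is a nonzero vector in $\mathbb R^n$. More generally, $w$ may be an $n\times p$ block-diagonal matrix of full column rank with a fixed block pattern. A one-column block is a separately normalized neuron, and a wider block represents a subspace. The normalized weight is $u=w(w^Tw)^{-1/2}$.

Let $M$ range over the matching $p\times p$ block-diagonal matrices whose blocks have positive determinant. For a single neuron, $M$ is a positive number. A function $F$ is *invariant* if $F(wM)=F(w)$. A *learning rule* is a map $G(w,\zeta)$, continuous in $w$, measurable in $\zeta$, and with the block pattern of $w$, such that
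$$w^TG(w,\zeta)=0,\qquad G(wM,\zeta)=G(w,\zeta)M^{-T},\qquad \sup_{u,\zeta}\|G(u,\zeta)\|<\infty. \tag{3}$$
Its mean is $\bar G(w)=\mathbb E\,G(w,\zeta)$. The rule is *deterministic* if $G=\bar G$.

If $F$ is invariant and $C^1$, then $\eta\nabla F$ is a learning rule for every $\eta>0$. Any bounded continuous tangent field $X(u,\zeta)$ on the sphere also gives one, namely $G=\eta X(w/\|w\|,\zeta)/\|w\|$. Thus an arbitrary constant learning rate is absorbed in $G$. In the coordinates $R_x^{1/2}w$, the correction in (2) is the gradient of half the logarithm of the Rayleigh quotient.

### C. Linear Optimizers

A *linear optimizer* processes the updates $g_k=G(w_k,\zeta_k)$ by
$$z_{k+1}=z_k+b_kg_k,\qquad m_{k+1}=A_km_k+a_kg_k,\qquad w_k=z_k+c_k^Tm_k, \tag{4}$$
starting from $z_0=w_0$ and $m_0=0$. The memory $m_k$ is a finite list of arrays shaped like $w$. The real matrix $A_k$ and the real vectors $a_k,c_k$ act on the list index. Throughout we assume:

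**(A1)** The coefficients have period $s\ge1$. The gains $b_k$ are nonnegative and not all zero. The product $A_{s-1}\cdots A_0$ has spectral radius less than one.

The virtual iterate $z_k$ is the point where the weight would settle if the updates stopped. An $s$-stage method is represented by counting each evaluation as one step.

Eliminating the memory gives real numbers $e_{kj}$ and $h_{kj}=b_j-e_{kj}$ with
$$w_k=z_k-\sum_{j<k}e_{kj}g_j=w_0+\sum_{j<k}h_{kj}g_j,\qquad |e_{kj}|\le C\theta^{k-j}, \tag{5}$$
for some $\theta\in(0,1)$. We extend these coefficients periodically to all integer indices and set $h_{kj}=0$ for $j\ge k$. The converse result uses one further assumption:

**(A2)** Either $s=1$, or $h_{k+1,k}\ne0$ for all $k$.

Under (A2) there is a *delay* $d\ge1$ such that $h_{j+d,j}\neq0$ and $h_{kj}=0$ for $k<j+d$. If $d>1$, then $s=1$.

### D. Growth Margin

For finitely supported real sequences $\xi$, define
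$$Q(\xi)=\sum_kb_k^2\xi_k^2+2\sum_{j<k}b_ke_{kj}\xi_k\xi_j,\qquad \kappa=\inf_{\xi\neq0}\frac{Q(\xi)}{\sum_k\xi_k^2}. \tag{6}$$
We call $\kappa$ the *growth margin*. For vector sequences, products in (6) are replaced by inner products. Working coordinate by coordinate gives $Q(g)\ge\kappa\sum_k\|g_k\|^2$.

Let $(Q_{kj})$ be the symmetric matrix of $Q$. Parseval's identity and the density of trigonometric polynomials give
$$\kappa=\min_\omega\lambda_{\min}\big(\Psi(\omega)\big),\qquad \Psi(\omega)=\Big[\sum_{l\in\mathbb Z}Q_{k+ls,\,j}\,e^{-il\omega}\Big]_{0\le k,j<s}. \tag{7}$$
For constant coefficients write $b=b_k$, $e_l=e_{j+l,j}$ and $h_l=h_{j+l,j}$. Let $H(z)=\sum_{l\geq1}h_lz^{-l}$ be the transfer function, continued as a rational function. Since $\operatorname{Re}(e^{i\omega}-1)^{-1}=-1/2$,
$$\Psi(\omega)=b^2+2b\sum_{l\ge1}e_l\cos l\omega=-2b\operatorname{Re}H(e^{i\omega}),\qquad 0<\omega<2\pi. \tag{8}$$

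## III. Growth of the Weight Norm

The first lemma explains the definition of $Q$.

**Lemma 1:** For arbitrary vectors $g_0,\dots,g_{N-1}$ in (4),
$$\|z_N\|^2=\|w_0\|^2+Q(g_0,\dots,g_{N-1})+2\sum_{k<N}b_k\langle w_k,g_k\rangle. \tag{9}$$

*Proof:* We have $\|z_{k+1}\|^2-\|z_k\|^2=b_k^2\|g_k\|^2+2b_k\langle z_k,g_k\rangle$. Substitute $z_k=w_k+\sum_{j<k}e_{kj}g_j$ and sum over $k$. ∎

For a learning rule, the last sum in (9) vanishes, so a positive margin controls $z_N$. The rule is evaluated at $w_N$, however, and is singular at the origin. The next lemma controls $w_N$ as well. Put
$$S_N=w_0^Tw_0+\sum_{k<N}g_k^Tg_k.$$

**Lemma 2:** Suppose that $\kappa>0$. Then $b_k\ge\sqrt\kappa$ for all $k$. For every learning rule, the iteration is defined for all time, and
$$cS_N\preceq z_N^Tz_N\preceq CS_N,\qquad cS_N\preceq w_N^Tw_N\preceq CS_N. \tag{10}$$
The constants depend only on the optimizer.

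*Proof:* Applying (6) to a unit impulse gives $b_k^2\ge\kappa$.

Consider first vector sequences with $\langle w_k,g_k\rangle=0$ for $k<N$. The decay in (5) gives $Q(g)\le C\sum_k\|g_k\|^2$ and $\|z_N-w_N\|^2\le CS_N$. Together with (9), this proves both upper bounds and the lower bound for $z_N$.

Now append the fictitious update $g_N^*=-z_N/b_N$, which makes $z_{N+1}=0$. Lemma 1 does not require orthogonality, so it yields
$$2\langle w_N,z_N\rangle=\|w_0\|^2+Q(g_0,\dots,g_{N-1},g_N^*)\ge\min(1,\kappa)\,S_N.$$
The Cauchy–Schwarz inequality and $\|z_N\|^2\le CS_N$ give $\|w_N\|^2\ge cS_N$.

For matrices, apply the vector result to $w_kv$, $z_kv$ and $g_kv$, for each nonzero $v\in\mathbb R^p$. Finally, if $w_0,\dots,w_{N-1}$ have full rank, then (10) shows that $w_N$ has full rank. By induction, the iteration is always defined. ∎

## IV. Convergence Characteristic Analysis

### A. Analysis Preliminary

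We distinguish two cases.

*Case 1:* $\kappa>0$.

*Case 2:* $\kappa<0$.

In Case 1, the relative size of the current and recent updates is measured by
$$\sigma_k=\|g_kS_k^{-1/2}\|,\qquad \tau_k^2=\sum_{j\le k}\theta^{k-j}\sigma_j^2.$$
From now on, constants may also depend on the rule, on $w_0$, and on any fixed function under consideration.

**Lemma 3:** In Case 1,
$$\|g_kS_k^{1/2}\|\le C,\qquad \operatorname{tr}S_k\le C\sqrt{k+1},\qquad \|(z_k-w_k)S_k^{-1/2}\|\le C\tau_k, \tag{11}$$
$$\sum_{k<N}\tau_k^2\le C\log(2+\operatorname{tr}S_N). \tag{12}$$
For every invariant $C^2$ function $\Phi$,
$$\Phi(z_{k+1})-\Phi(z_k)=b_k\langle\nabla\Phi(w_k),g_k\rangle+O(\tau_k^2). \tag{13}$$
If $\Phi$ is $C^3$, the remainder in (13) equals
$$b_k\nabla^2\Phi(w_k)[z_k-w_k,g_k]+\tfrac12b_k^2\nabla^2\Phi(w_k)[g_k,g_k]+O(\tau_k^3). \tag{14}$$

*Proof:* By (3), $g_k=G(u_k,\zeta_k)(w_k^Tw_k)^{-1/2}$, so (10) gives the first bound in (11). Since $S_k\succeq S_0$, both $\|g_k\|$ and $\sigma_k$ are bounded. Hence
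$$\operatorname{tr}(S_{k+1}^2)-\operatorname{tr}(S_k^2)=2\|g_kS_k^{1/2}\|^2+\|g_k^Tg_k\|^2\le C,$$
which gives the second bound. The third follows from (5), the Cauchy–Schwarz inequality, and $\|g_jS_k^{-1/2}\|\le\sigma_j$ for $j\le k$.

Next, $\det S_{k+1}/\det S_k\ge1+\sigma_k^2$. As $\sigma_k$ is bounded,
$$\sum_{k<N}\tau_k^2\le C\sum_{k<N}\log(1+\sigma_k^2)\le C\log\frac{\det S_N}{\det S_0}.$$
This proves (12).

Finally, $S_k\preceq S_{k+1}\preceq CS_k$. After right multiplication by $S_k^{-1/2}$, the points $w_k,z_k,z_{k+1}$ therefore lie in a fixed compact set of full-rank matrices, within distance $C\tau_k$ of one another. Taylor's remainder estimate holds uniformly for pairs of points in such a set. Expand $\Phi$ at the second and third points around the first, subtract, and undo the multiplication using invariance. This gives (13) and (14). ∎

### B. Convergence Analysis in Case 1

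Stationarity is measured at the normalized weight, so growth of the norm alone cannot make it small.

**Theorem 1:** Let $\kappa>0$. Suppose that an invariant $C^2$ function $F$ and a constant $c_*>0$ satisfy
$$\langle\nabla F(w),\bar G(w)\rangle\ge c_*\|\bar G(w)\|^2\quad\text{for all }w. \tag{15}$$
Then, for every full-rank $w_0$ and every $N\ge2$,
$$\frac1N\sum_{k<N}\mathbb E\|\bar G(u_k)\|^2\le\frac{C\log N}{\sqrt N}. \tag{16}$$
If the rule is deterministic, then the weights are bounded and
$$\sum_{k=0}^\infty\|\bar G(u_k)\|^2<\infty. \tag{17}$$
In particular, these conclusions hold when $\bar G=\eta\nabla F$, for every $\eta>0$.

*Proof:* The function $F$ is bounded, because the normalized weights form a compact set. Apply (13) to $F$, sum, and take expectations. Since $\mathbb E_kg_k=\bar G(w_k)$ and $b_k\ge\sqrt\kappa$, (12) and (15) give
$$\sum_{k<N}\mathbb E\|\bar G(w_k)\|^2\le C\,\mathbb E\log(2+\operatorname{tr}S_N). \tag{18}$$
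By (3) and (10),
$$\|\bar G(u_k)\|^2\le C(\operatorname{tr}S_k)\|\bar G(w_k)\|^2. \tag{19}$$
Combining these with $\operatorname{tr}S_N\le C\sqrt N$ proves (16).

For a deterministic rule, the left side of (18) equals $\operatorname{tr}S_N-\operatorname{tr}S_0$. Thus $\operatorname{tr}S_N\le C\log(2+\operatorname{tr}S_N)$, which forces $\operatorname{tr}S_N$ to be bounded. Now (10) bounds the weights, and (18) and (19) give (17). ∎

### C. Nonconvergence Analysis in Case 2

Here $w\in\mathbb R^n$ with $n\ge3$. We first let the objective depend periodically on time, and then remove that dependence.

A *schedule* is a sequence $q_k\in\mathbb R^n$ whose period $T$ is a multiple of $s$. It drives the optimizer through
$$F_k(w)=\frac{\langle q_k,w\rangle}{\|w\|},\qquad g_k=\nabla F_k(w_k)=\frac{q_k}{\|w_k\|}-\frac{\langle q_k,w_k\rangle w_k}{\|w_k\|^3}. \tag{20}$$
The state of the optimizer is $(z,m)$, and $[z]=(z,0)$ is called a *rest state*.

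Say that the $T$-step map *traps* a closed ball $B$ of states if three conditions hold: all evaluation points arising from $B$ are nonzero, the map sends $B$ into its interior, and its derivative has operator norm less than one on $B$. Such a map has a unique fixed point in $B$, which attracts all of $B$. Trapping persists under $C^2$-small changes of the objectives on the sphere.

**Lemma 4:** In Case 2, there are schedules of arbitrarily large period, with all $q_k$ in one plane, whose period maps trap a ball centered at a nonzero rest state in that plane.

*Proof:* Identify the first two coordinates with $\mathbb C$. Let $\Pi(z,m)=(z,0)$. For a nonzero vector $v$, let $\Pi_v(z,m)=(vv^Tz/\|v\|^2,0)$. We use four blocks, each of length divisible by $s$.

*Wait.* Take $q_k=0$ for $\ell$ periods. The resulting map is linear, and by (A1) it tends to $\Pi$ as $\ell\to\infty$. For now, replace every wait by $\Pi$.

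*Hold at $v$.* Take $q_k=\delta\|v\|v$ for $L$ periods. The state $[v]$ is fixed, and the Hessian of (20) at $v$ is $-\delta(I-vv^T/\|v\|^2)$. So the linearized system has no feedback along $v$, and has feedback $g=-\delta w$ in each orthogonal direction.

At $\delta=0$, the period matrix of the scalar optimizer has the simple eigenvalue $1$, with left and right eigenvector $(1,0)$. Its other eigenvalues lie inside the unit circle. With feedback, the simple eigenvalue becomes
$$1-\delta\sum_{k<s}b_k+O(\delta^2).$$
Fix $\delta>0$ so small that all eigenvalues lie inside the circle. Then the derivative of the block at $[v]$ tends to $\Pi_v$ as $L\to\infty$.

*Kick.* Choose $j<s$ with $b_j>0$. Take $q_j=i/b_j$, set the other $q_k$ in that period to zero, and then wait. For real $\rho>0$, this sends $[\rho]$ to $[\rho+i/\rho]$. At $\rho=1$, the image is $1+i$ and the derivative in $\rho$ is $1-i$. These are orthogonal. Hence the derivative $D$ of the block at $[1]$ satisfies
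$$\Pi_{1+i}\,D\,\Pi_1=0. \tag{21}$$

*Shrink at $v\in\mathbb C\setminus\{0\}$.* Since $\kappa<0$, some finitely supported $\xi$ has $Q(\xi)<0$. By periodicity, we may suppose that its support is nonnegative. Take $q_k=\varepsilon\xi_k|v|\,iv$ over enough periods to cover the support, and then wait. Starting from $[v]$, we have $w_k=v(1+O(\varepsilon))$ and $g_k=v(i\varepsilon\xi_k+O(\varepsilon^2))$.

By rotation and scaling symmetry, the block sends $[v]$ to $[\mu(\varepsilon)v]$, where $\mu$ is continuous and independent of $v$. Lemma 1 gives
$$|\mu(\varepsilon)|^2=1+\varepsilon^2Q(\xi)+O(\varepsilon^3).$$
By the intermediate value theorem, we can fix a small $\varepsilon>0$ and an integer $J$ with $|\mu(\varepsilon)|^J=1/\sqrt2$.

Now concatenate a hold at $1$, the kick, a hold at $1+i$, and $J$ shrinks. This sends $[1]$ to $[v_*]$ with $|v_*|=1$. Append the image of this list under the reflection that exchanges $1$ and $v_*$. The whole list fixes $[1]$.

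As $L\to\infty$, the derivative of the whole list at $[1]$ tends to zero, because its first three factors tend to (21) and the others stay bounded. Fix $L$ and a ball $B$ around $[1]$ on which the derivative has norm at most $1/4$.

On the path starting at $[1]$, the evaluation points stay away from zero throughout waits of any length. Indeed, after the kick they have real part $1$, and after a shrink they equal $v(1+O(\varepsilon))$; the reflected half is the same. By (A1), this remains true uniformly for nearby states.

Restore waits of finite length $\ell$. The period map converges in $C^1(B)$ to the map just constructed. For $B$ small and all large $\ell$, it therefore traps $B$. ∎

**Lemma 5:** In Case 2 and under (A2), there is a schedule whose period map traps a ball around a nonzero rest state, and whose periodic orbit has pairwise distinct directions $\bar u_0,\dots,\bar u_{T-1}$.

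*Proof:* Take a schedule from Lemma 4 with $T$ large. Its periodic orbit $\bar w_k$ lies in the plane, because planar states are invariant. Add $\varepsilon\alpha_k$ to the third coordinate of $q_k$, where $\alpha$ has period $T$. By the implicit function theorem, the periodic orbit depends smoothly on $\varepsilon$.

Let $\hat w_k$ and $\hat g_k$ be the derivatives at $\varepsilon=0$ of the third coordinates of $w_k$ and $g_k$. They form a periodic trajectory of the scalar optimizer, and (20) gives
$$\hat g_k=\frac{\alpha_k}{\|\bar w_k\|}-\frac{\langle q_k,\bar w_k\rangle}{\|\bar w_k\|^3}\hat w_k. \tag{22}$$
This linear feedback system has only one $T$-periodic solution, since its period matrix is a diagonal block of the derivative of a trapping map. Consequently, *any* $T$-periodic trajectory of the scalar optimizer can be realized as $(\hat g,\hat w)$, by solving (22) for $\alpha$.

The third coordinate of the perturbed direction is $\varepsilon\hat w_k/\|\bar w_k\|+O(\varepsilon^2)$. We need a periodic trajectory for which the $T$ ratios $\hat w_k/\|\bar w_k\|$ are distinct. A real vector space is not a finite union of proper subspaces, so it suffices to separate one pair $k,l$ at a time. By periodicity, assume $k<l\le k+T/2$.

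If $\|\bar w_k\|\ne\|\bar w_l\|$, take $\hat w\equiv1$ and $\hat g\equiv0$.

Otherwise, put $j=l-d$, and choose $j'$ within distance $s$ of $l+T/4$ with $b_{j'}>0$. Set $\hat g_j=1$ and $\hat g_{j'}=-b_j/b_{j'}$, repeat these inputs with period $T$, and set all other inputs to zero. The sum of $b_t\hat g_t$ over a period vanishes and the memory is stable, so a periodic trajectory with these inputs exists. By (5),
$$\hat w_l-\hat w_k=\sum_{t<l}(h_{lt}-h_{kt})\hat g_t=h_{l,l-d}+O(\theta^{T/4}).$$
Here $h_{kj}=0$ because $k<j+d$. Every other contributing impulse has $t\le k-T/4+s$, where $h_{lt}-h_{kt}=e_{kt}-e_{lt}$. By (A2) and periodicity, $|h_{l,l-d}|$ is bounded below. The pair is therefore separated when $T$ is large.

Finally, take $\varepsilon\neq0$ small enough to preserve trapping. ∎

**Theorem 2:** Suppose that $\kappa<0$, that (A2) holds, and that $n\ge3$. There is a polynomial $f$ on $\mathbb R^n$ with the following property. Let $F(w)=f(w/\|w\|)$ and $g_k=\eta\nabla F(w_k)$. For every $\eta>0$, there is a nonempty open set of initial weights from which the optimizer converges to an exponentially stable cycle, and
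$$\lim_{N\to\infty}\frac1N\sum_{k<N}\|\nabla F(u_k)\|^2>0. \tag{23}$$
The property persists under $C^2$-small changes of $f$ on the sphere.

*Proof:* Multiplying a trajectory for learning rate $1$ by $\sqrt\eta$ gives a trajectory for learning rate $\eta$. So let $\eta=1$.

Take the schedule and the ball $B$ from Lemma 5, and put $\bar U=\{\bar u_0,\dots,\bar u_{T-1}\}$. Choose $w_0$ with $[w_0]$ in the interior of $B$ and $u_0\notin\bar U$. Call $u_k$ *new* if it is outside $\bar U\cup\{u_0,\dots,u_{k-1}\}$. We will make every direction after a finite initial segment new, so that one objective can imitate the whole schedule.

*Step 1: Obtain $d$ consecutive new directions.* If $d=1$, the direction $u_0$ suffices, and we set $K=K'=0$.

If $d>1$, then $s=1$. The sums $H_k=h_1+\dots+h_k$ have increments tending to $b>0$. Hence there is a $K$ such that $H_k>\max_{l<k}H_l$ for all $k\ge K$. Before starting the schedule, run $K'=K+d$ steps with the single objective $F_*(w)=\varepsilon\langle v,w\rangle/\|w\|$, where $v\perp w_0$ is a unit vector. During these steps,
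$$\langle v,u_k\rangle=\varepsilon H_k/\|w_0\|^2+O(\varepsilon^2).$$
For small $\varepsilon>0$, the directions $u_K,\dots,u_{K+d-1}$ are new, the earlier ones avoid $\bar U$, and the state at time $K'$ is in the interior of $B$.

*Step 2: Make all later directions new.* We add a common smooth function $P=\sum_{k\ge K}P_k$ on the sphere to all the objectives, choosing its terms inductively.

Suppose that $u_K,\dots,u_{k+d-1}$ are new. Take $P_k$ supported near $u_k$, away from $\bar U$ and $u_0,\dots,u_{k-1}$. It leaves $g_0,\dots,g_{k-1}$ unchanged, and hence leaves $w_0,\dots,w_{k+d-1}$ unchanged. It can change $g_k$ by any sufficiently small vector $v'\perp w_k$. This changes $w_{k+d}$ by exactly $h_{k+d,k}v'$.

Since $n\ge3$, we can take $v'$ not parallel to $w_{k+d}$. All but finitely many small multiples of $v'$ then make $u_{k+d}$ new. We may thus require $\|P_k\|_{C^{k+2}}\le\varepsilon'2^{-k}$.

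Choose $\varepsilon'$ so small that all partial sums, and $P$ itself, preserve trapping and keep the state at time $K'$ in $B$. The series converges in every $C^r$ norm. All derivatives of $P$ vanish on $\bar U$, so the periodic orbit is unchanged. Later terms do not alter earlier updates. The final trajectory therefore converges to the periodic orbit, and all its directions from time $K$ on are new.

*Step 3: Remove the time dependence.* The sets
$$E_*=\{u_k:k<K'\},\qquad E_j=\{\bar u_j\}\cup\{u_{K'+j+lT}:l\ge0\}\quad(0\le j<T)$$
are compact and pairwise disjoint; $E_*$ is empty if $d=1$. Choose a smooth function $f$ on the sphere that equals $F_*+P$ near $E_*$ and $F_j+P$ near each $E_j$.

The optimizer applied to this single objective has the same trajectory and the same periodic orbit. Its $T$-step map is also unchanged near the fixed point. Hence the cycle is exponentially stable, and its open basin contains $[w_0]$.

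The updates cannot all vanish on the cycle, since (A1) would then force its weights to be constant. This proves (23). The attracting cycle, and entry into a trapping neighborhood after finitely many steps, persist under $C^2$-small changes of $f$. Polynomials are dense in $C^2$ of the sphere, so $f$ can be taken to be a polynomial. ∎

### D. Analysis Conclusions and Remarks

Call an optimizer *learning-rate-free* if the following holds in every dimension. For every smooth invariant $F$ of a single neuron, every $\eta>0$ and every $w_0\ne0$, the iteration with $g_k=\eta\nabla F(w_k)$ is defined for all time and satisfies $\nabla F(u_k)\to0$.

**Theorem 3:** Under (A1) and (A2), an optimizer is learning-rate-free if $\kappa>0$, and is not learning-rate-free if $\kappa<0$. If all $b_k>0$, the following are equivalent:

1. $\kappa>0$.
2. The optimizer is learning-rate-free and remains so under all sufficiently small changes of its coefficients, with the period and memory size fixed.

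*Proof:* The first assertion follows from Theorems 1 and 2. The decay bound in (5) is locally uniform in the coefficients, so $\kappa$ is continuous in them. Hence 1) implies 2).

Suppose that $\kappa\le0$. Replacing each $c_k$ by $(1+\varepsilon)c_k$ replaces $Q(\xi)$ by
$$(1+\varepsilon)Q(\xi)-\varepsilon\sum_kb_k^2\xi_k^2.$$
The new margin is at most $-\varepsilon\min_kb_k^2<0$. For small $\varepsilon>0$, (A1) and (A2) still hold, so Theorem 2 rules out 2). ∎

*Remark 1:* Theorem 3 does not decide whether an individual optimizer with $\kappa=0$ is learning-rate-free.

*Remark 2:* Changing $\eta$ is equivalent to rescaling $w_0$. This choice affects the constants in Theorem 1, as the initial norm does in (2). It does not affect convergence or the exponents in the bounds.

## V. Online Learning and Stability of the Equilibrium Points

Classical results on convergence and on avoidance of unstable equilibria impose conditions on the step sizes [16], [17]. For a single neuron, a positive growth margin replaces those conditions. The mean field need not be a gradient.

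**Theorem 4:** Let $\kappa>0$, and let $G$ be a learning rule for a single neuron with $\bar G\in C^1$. Suppose that:

1. The ODE $\dot u=\bar G(u)$ on the sphere has a finite set $E$ of equilibria, all hyperbolic.
2. Some invariant $C^3$ function $F$ satisfies $\langle\nabla F(u),\bar G(u)\rangle>0$ for $u\notin E$.
3. At each unstable equilibrium $u_*$, the matrix $\Sigma=\mathbb E[G(u_*,\zeta)G(u_*,\zeta)^T]$ is positive definite on $u_*^\perp$.

Then, for every $w_0\neq0$, the direction $u_k$ converges almost surely to an asymptotically stable equilibrium.

*Proof:* Now $S_k$ is a scalar. Put $\gamma_k=1/S_k$. By (11), $\gamma_k\ge c/\sqrt{k+1}$ and $\sigma_k\le C\gamma_k$. The increments of $S_k$ are bounded, so $\gamma_j\le(1+C(k-j))\gamma_k$ for $j\le k$. Also,
$$\sigma_k^3\le C(S_{k+1}-S_k)/S_k^2\le C(\gamma_k-\gamma_{k+1}).$$
Jensen's inequality gives $\tau_k^3\le C\sum_{j\le k}\theta^{k-j}\sigma_j^3$. On every sample path, therefore,
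$$\tau_k\le C\gamma_k,\qquad\sum_k\tau_k^3\le C,\qquad\sum_k\gamma_k=\sum_k\gamma_k^2=\infty. \tag{24}$$
In particular, $\tau_k\to0$. By (10) and (11), both $u_{k+1}-u_k$ and $z_k/\|z_k\|-u_k$ tend to zero.

*Step 1: $F(u_k)$ converges to a point of $F(E)$.* Take an interval $[\alpha,\beta]$ with rational endpoints that is disjoint from $F(E)$. Let $\chi$ be a primitive of $\max\{0,(t-\alpha)(\beta-t)\}^3$. Put $\Phi=\chi\circ F$ and $D_k=\chi'(F(u_k))$.

By assumption 2) and compactness, the first term on the right of (13) has conditional mean at least $c\gamma_kD_k$. Since $|\chi''|+\chi'\le C\sqrt{\chi'}$, the two Hessian terms in (14) are bounded in absolute value by
$$C\sqrt{D_k}\,\tau_k^2\le\tfrac c2\gamma_kD_k+C\tau_k^4/\gamma_k\le\tfrac c2\gamma_kD_k+C\tau_k^3.$$
Thus $\Phi(z_k)+C\sum_{j<k}\tau_j^3$ is a bounded submartingale, with conditional increments at least $\frac c2\gamma_kD_k$. Almost surely, $\Phi(u_k)$ converges and $\sum_k\gamma_kD_k<\infty$.

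The first fact prevents $F(u_k)$ from crossing $[\alpha,\beta]$ infinitely often. The second, with (24), prevents it from converging to a point of $(\alpha,\beta)$. There are countably many such intervals and $F(E)$ is finite, so the claim follows.

*Step 2: $u_k$ converges to a point of $E$.* Given $\delta>0$, take a smooth function $0\le\psi\le1$ on the sphere that vanishes near $E$ and equals one at distance at least $\delta$ from $E$. For small $\varepsilon>0$, the function $F+\varepsilon\psi$ satisfies assumption 2) and has the same values on $E$ as $F$.

Applying Step 1 to both functions shows that $\varepsilon\psi(u_k)$ converges to a difference of two elements of $F(E)$. If $\varepsilon$ is smaller than every positive difference of this kind, the limit is zero. Letting $\delta$ run through a sequence tending to zero gives $\operatorname{dist}(u_k,E)\to0$. Since $u_{k+1}-u_k\to0$, the sequence has a single limit.

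*Step 3: The limit is stable.* Let $u_*$ be unstable, and let $J$ be the Jacobian of the ODE on $u_*^\perp$. Solve the Lyapunov equation separately on the unstable and stable subspaces of $J$, and compose with the spectral projections. This gives positive semidefinite matrices $P_+\ne0$ and $P_-$ such that $P=P_+-\varepsilon P_-$ satisfies $PJ+J^TP\succ0$ for every $\varepsilon>0$. By assumption 3), we can fix $\varepsilon$ so that $\operatorname{tr}(P\Sigma)>0$.

Define $\Phi(w)=v^TPv$, where $v$ is the projection of $w/\|w\|$ onto $u_*^\perp$. In a small neighborhood $V$ of $u_*$,
$$\langle\nabla\Phi(u),\bar G(u)\rangle\ge0,\qquad\mathbb E\,\nabla^2\Phi(u)[G(u,\zeta),G(u,\zeta)]\ge c.$$
The second bound follows by continuity from its value $2\operatorname{tr}(P\Sigma)$ at $u_*$.

The conditional mean of the first term of (14) has absolute value at most $C\gamma_k^2\|\bar G(u_k)\|$. Since $\bar G(u_*)=0$, after shrinking $V$ we obtain
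$$\mathbb E_k[\Phi(z_{k+1})-\Phi(z_k)]\ge c\gamma_k^2-C\,\mathbb E_k\tau_k^3\qquad\text{whenever }u_k\in V.$$
Fix $K$, and let $N_*$ be the first time $k\ge K$ with $u_k\notin V$. Sum up to $\min(N_*,N)$ and let $N\to\infty$. Since $\Phi$ is bounded, (24) gives
$$\mathbb E\sum_{K\le k<N_*}\gamma_k^2\le C.$$
But $\sum_k\gamma_k^2=\infty$ on every path, so $N_*<\infty$ almost surely. This holds for every $K$. Hence convergence to $u_*$ has probability zero. ∎

## VI. Examples

Table I applies (6) and (8) to familiar optimizers. In the extragradient and Lookahead rows, $Q$ is a sum of identical forms, one per period, and one such form is shown. The Poisson kernel
$$P_\beta(\omega)=1+2\sum_{l\ge1}\beta^l\cos l\omega,\qquad 0<\beta<1,$$
ranges from $(1-\beta)/(1+\beta)$ to $(1+\beta)/(1-\beta)$.

**TABLE I. Growth margins**

| Optimizer | $\Psi$ or $Q$ | $\kappa>0$ exactly when |
|---|---|---|
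| Plain steps with periodic gains $b_k>0$ | $\sum b_k^2\xi_k^2$ | always |
| Quasi-hyperbolic momentum [18], $h_l=1-\nu\beta^l$ | $1-\nu+\nu P_\beta$ | $-\frac{1-\beta}{2\beta}<\nu<\frac{1+\beta}{2\beta}$ |
| Optimistic step $g_k+\alpha(g_k-g_{k-1})$, $\alpha\ge0$ | $1-2\alpha\cos\omega$ | $\alpha<1/2$ |
| Extragradient, $w_1=w_0+\alpha g_0$, $w_2=w_0+g_1$, $\alpha\ne0$ | $\xi_1^2-2\alpha\xi_0\xi_1$ | never |
| Lookahead [19], $s\ge2$ plain inner steps, outer gain $\alpha>0$ | $\alpha\sum\xi_k^2-\alpha(1-\alpha)(\sum\xi_k)^2$ | $\alpha>1-1/s$ |

Heavy-ball momentum ($\nu=1$) and Nesterov momentum ($\nu=\beta$) are learning-rate-free for every $\beta\in(0,1)$. The standard optimistic method ($\alpha=1$), every extragradient method in the table, and Lookahead with $s=5$ and $\alpha=1/2$ have $\kappa<0$. Each of them has the attracting cycles of Theorem 2.

The criterion also limits repeated smoothing. Suppose that the updates pass through $J$ identical exponential averages, with forgetting factor $\beta$, before being added to the weight. Then
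$$H(z)=\frac1{z-1}\Big(\frac{1-\beta}{1-\beta/z}\Big)^J.$$
For $0<\omega<\pi$, $\Psi(\omega)$ has the sign of $\sin(\omega/2+J\varphi)$, where $\varphi=\arg(1-\beta e^{-i\omega})\in(0,(\pi-\omega)/2)$. Also $\Psi(0)>0$ and $\Psi(\pi)>0$. Thus one or two averages always give $\kappa>0$. For three averages, the angle $\omega/2+3\varphi$ tends to $3\pi/2-\omega$ as $\beta\to1$. Taking $\omega=\pi/4$ shows that $\kappa<0$ when $\beta$ is close to one.

## VII. Generalized Eigenvector Estimation

Let $\lambda_1\ge\dots\ge\lambda_n$ be the generalized eigenvalues of (1), with $R_x$-orthonormal eigenvectors $v_1,\dots,v_n$. We first extend the convergence theorem of [1] to optimizers with memory, including heavy-ball and Nesterov momentum.

**Corollary 1:** Suppose that $\lambda_1>\lambda_2$. Feed the correction in (2) to an optimizer with $\kappa>0$ and all $h_{kj}\ge0$. Then $w_k/(w_k^TR_xw_k)^{1/2}$ converges to $v_1$ or $-v_1$ if and only if $v_1^TR_xw_0\ne0$.

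*Proof:* Put $p_k=v_1^TR_xw_k$. By (5),
$$p_k=p_0+\sum_{j<k}h_{kj}\Big(\frac{\lambda_1}{w_j^TR_yw_j}-\frac1{w_j^TR_xw_j}\Big)p_j.$$
Every bracket is nonnegative. If $p_0=0$, then all $p_k$ vanish. If $p_0>0$, then $p_k\ge p_0$ by induction.

Apply Theorem 1 in the coordinates $R_x^{1/2}w$. The weights are bounded, and every limit direction is a generalized eigenvector. When $p_0>0$, each such direction has a positive component along $v_1$, so it equals $v_1$. The case $p_0<0$ is symmetric. ∎

*Remark 3:* Equations (45) and (56) of [1] use the vanishing of products whose factors are $1-O(k^{-2})$. Such products need not vanish. Corollary 1 proves the convergence theorem of [1] without that step.

For online estimation from input vectors $x,y$, consider
$$G(w,x,y)=\frac{(x^Tw)(y^Tw)}{\|w\|^4}\big[(x^Tw)\,y-(y^Tw)\,x\big]. \tag{25}$$
On the unit sphere, this is the first player's direction in [20]. That work and [21] give linear-cost algorithms with prescribed step sizes. Evaluating (25) takes $5n+O(1)$ multiplications, compared with $10n^2+6n$ for an online step in [1]. It needs no stored covariance matrix, forgetting factor or step-size schedule.

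**Corollary 2:** Let $(x_k)$ and $(y_k)$ be mutually independent i.i.d. sequences of bounded random vectors with densities. Let their second-moment matrices be $R_x$ and $R_y$, and suppose that the generalized eigenvalues are distinct. Feed (25), or any positive multiple of it, to an optimizer with $\kappa>0$. Then, for every $w_0\neq0$, the direction $u_k$ converges almost surely to one of $\pm v_1/\|v_1\|$.

*Proof:* The rule satisfies (3). With $F(w)=w^TR_yw/w^TR_xw$, independence gives
$$\bar G(w)=\frac{(w^TR_xw)^2}{2\|w\|^4}\nabla F(w).$$
Hence $F$ is a strict Lyapunov function, and the equilibria are $\pm v_i/\|v_i\|$.

At the $i$th pair, the Jacobian is a positive multiple of the symmetric form $R_y-\lambda_iR_x$ restricted to $v_i^\perp$. This restriction is nondegenerate and has $i-1$ positive eigenvalues. All equilibria are therefore hyperbolic, and only the first pair is stable.

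For a unit vector $u$ and a nonzero $v\perp u$, the polynomial $v^TG(u,x,y)$ in $(x,y)$ is nonzero at $(u,u+v)$. Since $(x,y)$ has a density, its second moment is positive. Theorem 4 now applies. ∎

## VIII. Conclusion

Under (A1) and (A2), and away from the boundary $\kappa=0$, the sign of the growth margin decides whether scale invariance frees a linear optimizer from learning-rate tuning. A positive margin makes the weight norm act as an accumulator of squared updates. A negative margin lets suitable update sequences reduce the norm, and these sequences can be built into an attracting cycle. For this class of optimizers, the criterion supplies the framework sought in [1] and the extension proposed in [6].

The boundary $\kappa=0$ remains to be classified. Dependent or unbounded samples, and nonlinear optimizers with coordinatewise scaling, are also outside the present results.

## References

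[1] Y. Gao, "Adaptive generalized eigenvector estimating algorithm for Hermitian matrix pencil," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 11, 2022.

[2] P. J. Zufiria, "On the discrete-time dynamics of the basic Hebbian neural network node," *IEEE Trans. Neural Netw.*, vol. 13, no. 6, 2002.

[3] S. Ioffe and C. Szegedy, "Batch normalization: Accelerating deep network training by reducing internal covariate shift," in *Proc. ICML*, 2015.

[4] T. Salimans and D. P. Kingma, "Weight normalization: A simple reparameterization to accelerate training of deep neural networks," in *Proc. NeurIPS*, 2016.

[5] X. Wu, R. Ward, and L. Bottou, "WNGrad: Learn the learning rate in gradient descent," arXiv:1803.02865, 2018.

[6] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," in *Proc. ICLR*, 2019.

[7] B. Heo *et al.*, "AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights," in *Proc. ICLR*, 2021.

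[8] H. Tanaka and D. Kunin, "Noether's learning dynamics: Role of symmetry breaking in neural networks," in *Proc. NeurIPS*, 2021.

[9] K. Burrage and J. C. Butcher, "Stability criteria for implicit Runge–Kutta methods," *SIAM J. Numer. Anal.*, vol. 16, no. 1, 1979.

[10] G. Dahlquist, "G-stability is equivalent to A-stability," *BIT*, vol. 18, 1978.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[13] J. Lee and K. M. Lee, "The road taken: The role of optimizers at the edge of stability," arXiv:2608.18415, 2026.

[14] H. Mania *et al.*, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

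[15] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[16] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, no. 2, 1990.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1999.

[18] J. Ma and D. Yarats, "Quasi-hyperbolic momentum and Adam for deep learning," in *Proc. ICLR*, 2019.

[19] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," in *Proc. NeurIPS*, 2019.

[20] I. Gemp, C. Chen, and B. McWilliams, "The symmetric generalized eigenvalue problem as a Nash equilibrium," in *Proc. ICLR*, 2023.

[21] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, and M. I. Jordan, "Gen-Oja: Simple and efficient algorithm for streaming generalized eigenvector computation," in *Proc. NeurIPS*, 2018.
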